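\documentclass[authoryear,5p,twocolumn]{elsarticle}
\usepackage{amssymb,amsmath,amsthm,mathtools}
\usepackage[hidelinks]{hyperref}

\newcommand{\norm}[1]{\Vert #1\Vert}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Jl}{J^*_{\mathrm{lin}}}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newdefinition{rmk}{Remark}
\newdefinition{defi}{Definition}
\newdefinition{assum}{Assumption}

\begin{document}

\begin{frontmatter}
\title{The mean-square limit of state prediction in disturbed LTI systems: An exact value at high orders}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
When a disturbance has a bounded $(r+1)$-th derivative, high-order observers predict the state of an LTI system up to a remainder that is regarded as unavoidable. This paper asks how much of that remainder can be removed in long-run root-mean-square (RMS) value, with noise-free data, if every causal predictor is allowed, including nonlinear and adaptive ones. If the state matrix and the horizon satisfy $\norm{A}T<cr$, where $c>0$ is an absolute constant, the minimax error is shown to be exactly a Hankel norm. As $r$ grows, it is asymptotically one half of the remainder bound. For strongly detectable plants, it is approached by adding one linear filter to the observer. The hypothesis is sharp in its order of growth. For the integrator, nonlinear predictors improve on the best linear guarantee if and only if $r=0$.
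\end{abstract}
\end{frontmatter}

\section{Introduction}
The subject of this note is the accuracy with which $x(t+T)$, $T>0$, can be predicted at time $t$ in the system
\begin{equation}\label{eq:sys}
\begin{aligned}
&\dot x(t)=Ax(t)+B_uu(t-h)+B_\omega\omega(t),\\
&y(t)=C_xx(t)+D_\omega\omega(t).
\end{aligned}
\end{equation}
Here $x(t)\in\R^n$ is the state, $u$ a known input with delay $h\ge0$, $y$ the measured output, and $\omega(t)\in\R^q$ an unknown disturbance with $\norm{\omega^{(r+1)}(t)}\le\epsilon_r$.

Several predictors take the disturbance into account. \citet{lechappe} add the error of an earlier prediction, an idea that \citet{wu} develop in discrete time. \citet{sanz} extrapolate a disturbance estimate. \citet{castillo} observe $x,\omega,\dots,\omega^{(r)}$ and split the prediction error into an observation term and a remainder $\mathcal{O}_r$. They prove a bound $\norm{\mathcal{O}_r}\le\gamma_r\epsilon_r$ and interpret $\mathcal{O}_r$ as unavoidable. \citet{lima} make the same split in discrete time, and minimize an $\ell_2$ bound on the observation term alone.

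At a single instant, a disturbance can always surprise the predictor. It is less clear that it can keep doing so. A constant $\omega^{(r+1)}$, for example, keeps $\mathcal{O}_r$ large but is easy to learn. The guarantees recalled above leave open how small the error can be made on average over time.

The closest earlier result is due to \citet{grenander}. For a stationary signal of bounded \emph{variance}, he found that the minimax linear prediction error is, in present terms, a Hankel norm, and that a certain moving average is least favourable. The same norm solves the $H_\infty$ problem of \citet{nehari}. These results give only an upper bound for \eqref{eq:sys}, where the constraint holds at every instant. A Gaussian moving average violates the constraint, and a bounded signal with the same covariance may be predictable by nonlinear means.

This paper shows that, if $\norm{A}T<cr$, Grenander's moving average can be realized with \emph{constant norm} and \emph{martingale} innovations. The Hankel norm is then the exact limit for all causal predictors (Thm.~\ref{thm:main}). This is a property of smooth disturbances. For the integrator it holds for every $r\ge1$, whereas for $r=0$ a nonlinear predictor beats all linear ones (Thm.~\ref{thm:dich}).

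The construction starts from telegraph signals whose switching rate is a linear functional of their past. These are known in statistical physics \citep{apostolov}. The contributions here are a vector version of them and the proof that the required rate is nonnegative under the stated hypothesis, but not for the integrator with $r=0$.

Section~\ref{sec:pre} defines the problem. Sections~\ref{sec:up} and~\ref{sec:low} prove the upper and lower bounds, and Section~\ref{sec:sharp} examines the hypothesis. Comparisons and conclusions follow in Sections~\ref{sec:comp} and~\ref{sec:concl}.

\section{Preliminaries}\label{sec:pre}
Vector norms are Euclidean, matrix norms are induced, and $\norm{\cdot}_p$ is the $L_p$ norm. For a kernel $f$, its Laplace transform is $\hat f$. Functions on $[0,\infty)$ are extended by zero in convolutions. Throughout, $B_\omega\neq0$ and $m\triangleq r+1$.

\begin{assum}\label{as:smooth}
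$\omega\in C^{r+1}$ and $v\triangleq\omega^{(r+1)}/\epsilon_r$ satisfies $\norm{v(t)}\le1$ for all $t$, where $\epsilon_r>0$.
\end{assum}
\begin{assum}\label{as:det}
$\left[\begin{smallmatrix}sI-A&-B_\omega\\ C_x&D_\omega\end{smallmatrix}\right]$ has full column rank for $\operatorname{Re}s\ge0$.
\end{assum}

Asm.~\ref{as:smooth} is always in force. Asm.~\ref{as:det} (strong detectability) is used only to implement predictors from $y$. It holds if $y=x$ and $B_\omega$ has full column rank.

Let $\eta$ stack $x,\omega,\dots,\omega^{(r)}$, and write \eqref{eq:sys} as
\begin{equation*}
\dot\eta=\bar A\eta+\bar B_uu(t-h)+\epsilon_r\bar B_\omega v,\qquad y=\bar C\eta.
\end{equation*}
Variation of constants gives the decomposition of \citet{castillo}:
\begin{align}
x(t+T)&=K\eta(t)+x_u(t)+\epsilon_rZ_v(t),\nonumber\\
Z_v(t)&\triangleq\int_0^\infty k(s)v(t+s)\,ds,\nonumber\\
k(s)&\triangleq\sum_{j\ge0}\frac{(T-s)_+^{m+j}}{(m+j)!}A^jB_\omega,\quad s\ge0.\label{eq:k}
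\end{align}
Here $K\triangleq[I_n\;0]e^{\bar AT}$, the term $x_u(t)\triangleq\int_0^Te^{A(T-s)}B_uu(t+s-h)ds$ is known, and $\mathcal{O}_r=\epsilon_rZ_v$. Their constant $\gamma_r$ is the least number such that
\begin{equation}\label{eq:gamma}
\norm{k(s)}\le\gamma_r\frac{m+1}{T}\Big(1-\frac sT\Big)^m,\quad 0\le s\le T.
\end{equation}

\begin{defi}\label{def:pred}
A \emph{predictor} is a jointly measurable rule that computes $\hat x(t+T)$ from $t\ge0$, $\eta(0)$ and $v|_{[0,t]}$. Write it as $\hat x(t+T)=K\eta(t)+x_u(t)+\epsilon_rp(t)$. Its cost is
\begin{equation*}
J\triangleq\sup_{\eta(0),\,v}\ \limsup_{\tau\to\infty}\Big(\frac1\tau\int_0^\tau\norm{Z_v(t)-p(t)}^2dt\Big)^{1/2}.
\end{equation*}
It is \emph{linear} if, for $\eta(0)=0$, $p(t)$ is affine in $v$ and bounded uniformly in $t$ and $v$. The infima of $J$ over all predictors and over the linear ones are $J^*$ and $\Jl$.
\end{defi}

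Thus $J\epsilon_r$ is the guaranteed RMS error. Def.~\ref{def:pred} covers every causal scheme driven by $y$, and linear predictors may be time-varying. The numbers $J^*$ and $\Jl$ depend only on $k$.

With exact observations, the predictor of \citet{castillo} is $p=0$. Its cost lies between $\norm{\bar k}$ and $\gamma_r$, where $\bar k\triangleq\int_0^\infty k$; for the lower bound, take $v$ constant.

Finally, define a compact operator on $L_2(0,\infty)$ by
\begin{equation*}
(H\phi)(t)\triangleq\int_0^\infty k(t+s)\phi(s)\,ds,\qquad\sigma\triangleq\norm{H}.
\end{equation*}
The Cauchy--Schwarz inequality and \eqref{eq:gamma} give
\begin{equation}\label{eq:HS}
\sigma\le\Big(\int_0^Ts\norm{k(s)}^2ds\Big)^{1/2}\le\frac{\gamma_r}{2}\sqrt{\frac{2r+4}{2r+3}}.
\end{equation}
All of $\sigma$, $J^*$ and $\Jl$ make sense for any $k\in L_1$, and they are $1$-Lipschitz in $k$ for that norm.

\section{An observer that approaches the Hankel norm}\label{sec:up}
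Add a filtered innovation to the high-order observer:
\begin{equation}\label{eq:obs}
\begin{aligned}
&\dot{\hat\eta}=\bar A\hat\eta+\bar B_uu(t-h)+L(y-\bar C\hat\eta),\\
&\hat x(t+T)=K\hat\eta(t)+x_u(t)+\big(F[y-\bar C\hat\eta]\big)(t).
\end{aligned}
\end{equation}
The choice $F=0$ is the scheme of \citet{castillo}. The next lemma is an application of standard $H_\infty$ theory.

\begin{lem}\label{lem:up}
$\Jl\le\sigma$. Under Asm.~\ref{as:det}, there is $L$ with $\bar A-L\bar C$ Hurwitz. For any such $L$ and any $\delta>0$, a stable proper rational filter $F$ gives \eqref{eq:obs} the cost $J\le\sigma+\delta$.
\end{lem}
\begin{proof}
Convolution with a finite measure on $\R$ maps signals bounded by one into signals whose RMS value is at most the peak of its frequency response. This follows by truncation and Parseval's identity.

The map $v\mapsto Z_v$ has transfer matrix $\mathcal K(s)=\int_0^Tk(t)e^{st}dt$. The $L_\infty$ distance from a strictly proper antistable rational matrix to the stable proper rational ones equals its Hankel norm \citep{nehari,glover}. Approximating $k$ in $L_1$ by kernels with rational transforms therefore gives a stable proper rational $Q$ with $\norm{\mathcal K-Q}_\infty\le\sigma+\delta/2$. Taking $p=Qv$ proves the first claim.

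Suppose that $(sI-\bar A)\eta_0=\bar B_\omega v_0$ and $\bar C\eta_0=0$, with $\operatorname{Re}s\ge0$. Then $\eta_0$ stacks $x_0,\omega_0,s\omega_0,\dots,s^r\omega_0$, and $v_0=s^m\omega_0$. Asm.~\ref{as:det} forces $\eta_0=0$ and $v_0=0$. So $(\bar A,\bar C)$ is detectable and $L$ exists. Put
\begin{equation*}
\begin{bmatrix}G_x\\G_y\end{bmatrix}\triangleq\begin{bmatrix}K\\\bar C\end{bmatrix}(sI-\bar A+L\bar C)^{-1}\bar B_\omega.
\end{equation*}
By the same argument, $G_y$ has full column rank on $\operatorname{Re}s\ge0$. Its Smith--McMillan form yields a rational left inverse $G_y^\#$ with no poles there.

Let $S=(1+s/\Omega)^{-d}$ and $F=S(G_x+Q)G_y^\#$, with $d$ large enough to make $F$ proper. Up to decaying transients, $Z_v-p$ is the response to $v$ of
\begin{equation*}
\mathcal K+G_x-FG_y=S(\mathcal K-Q)+(1-S)(\mathcal K+G_x).
\end{equation*}
On the imaginary axis, $|S|\le1$, and $\mathcal K+G_x$ is continuous and vanishes at infinity. Hence the last term tends to zero uniformly as $\Omega\to\infty$.
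\end{proof}

\section{A lower bound for all predictors}\label{sec:low}
Lower bounds are obtained by choosing $v$ at random.

\begin{lem}\label{lem:rand}
Let $v$, with $\norm{v}\le1$, be a possibly discontinuous process that is progressively measurable for a filtration $(\F_t)$. Let $d(t)$ be the least value of $\E\norm{Z_v(t)-p}^2$ over $\F_t$-measurable $p$. Then
\begin{equation*}
(J^*)^2\ge\limsup_{\tau\to\infty}\frac1\tau\int_0^\tau d(t)\,dt.
\end{equation*}
The same holds for $\Jl$ if $p$ ranges over the mean-square closure of the affine functions of $v(s)$, $s\le t$.
\end{lem}
\begin{proof}
Take $\eta(0)=0$ and $v_\delta(t)=\delta^{-1}\int_{(t-\delta)_+}^tv$. Every path of $v_\delta$ satisfies Asm.~\ref{as:smooth}. Since translation is continuous in $L_1$, $Z_{v_\delta}(t)-Z_v(t)\to0$ as $\delta\to0$, uniformly over paths and over $t\ge\delta$.

The response $p(t)$ of a predictor to $v_\delta$ belongs to the stated class. It may be assumed bounded: linear predictors are bounded, and otherwise projecting $p$ on the ball of radius $\norm{k}_1$ cannot increase the error. By the reverse Fatou lemma,
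\begin{equation*}
J^2\ge\limsup_{\tau\to\infty}\frac1\tau\int_0^\tau\E\norm{Z_{v_\delta}-p}^2dt.
\end{equation*}
Apply Minkowski's inequality and let $\delta\to0$.
\end{proof}

\begin{rmk}\label{rmk:clip}
The classical clipping argument \citep{bussgang,rietz} gives $J^*\ge\sqrt{2/\pi}\,\sigma$. Indeed, let $\norm{\phi}_2=1$ and $\norm{H\phi}_2=\sigma$. With $W$ a two-sided Brownian motion, put $G=\phi*dW$, $v_i=\norm{\phi_i}_2\operatorname{sign}G_i$ and $X=\int_0^T(H\phi)(s)dW(t+s)$. For any $p$ determined by the past, $\E[X^\top(Z_v(t)-p)]=\sqrt{2/\pi}\,\sigma^2$, while $\E\norm{X}^2=\sigma^2$. Cauchy--Schwarz and Lem.~\ref{lem:rand} give the claim.
\end{rmk}

To avoid the loss caused by clipping, the moving average $\phi*dW$ must itself have constant norm. Call $\phi:[0,\infty)\to\R^q$ \emph{regular} if it has a Lipschitz derivative, vanishes on $[T,\infty)$, and has the form $(\phi_1,\phi_\perp)$ in some orthonormal coordinates, with
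\begin{equation*}
\phi_1(0)=1,\quad\phi_\perp(0)=0,\quad a\triangleq-\phi_1'(0)>0.
\end{equation*}
For such $\phi$, define
\begin{equation}\label{eq:Delta}
\begin{aligned}
&\psi\triangleq\phi_1'+a\phi_1,\qquad\chi\triangleq\psi'+a\psi,\\
&\Delta\triangleq\norm{\psi}_1+\norm{\chi}_1/a,\\
&M\triangleq a\norm{\phi_\perp}_1+\norm{\phi_\perp'}_1+\norm{\phi_\perp''}_1/a.
\end{aligned}
\end{equation}
The number $\Delta$ measures how far $\phi_1$ is from an exponential, and $M=0$ if $q=1$. Neither depends on the time unit.

\begin{lem}\label{lem:tel}
If $\phi$ is regular and $\Delta+16M^2<1$, then $J^*\ge\norm{H\phi}_2/\norm{\phi}_2$.
\end{lem}
\begin{proof}
\emph{Two kernels.} We have $(s+a)\hat\phi_1=1+\hat\psi$. Also $\hat\chi=(s+a)\hat\psi$, because $\psi(0)=0$. Hence
\begin{equation}\label{eq:inv}
1/\hat\phi_1=s+a+\hat\beta,\qquad\hat\beta\triangleq-\hat\chi/(1+\hat\psi).
\end{equation}
A Neumann series gives $\norm{\beta}_1\le\norm{\chi}_1/(1-\norm{\psi}_1)\le a\Delta$. Put $\rho\triangleq\phi_\perp'+a\phi_\perp+\beta*\phi_\perp$. Then $\rho*\phi_1=\phi_\perp$ and, as $\norm{\phi_\perp'(0)}\le\norm{\phi_\perp''}_1$,
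\begin{equation}\label{eq:rho}
\norm{\rho}_1\le2M<\tfrac12,\qquad\norm{\rho(0)}+\norm{\rho'}_1\le2aM.
\end{equation}

\emph{The process.} For a right-continuous, piecewise constant sign $\varsigma:[0,\infty)\to\{\pm1\}$ with $\varsigma(0)=1$, define $v=(v_1,v_\perp)$ by
\begin{equation*}
v_\perp=\rho*v_1,\qquad v_1=\varsigma R,\qquad R\triangleq\sqrt{1-\norm{v_\perp}^2}.
\end{equation*}
By \eqref{eq:rho}, this is a fixed-point equation for a sup-norm contraction on $\{|v_1|\le1\}$. Its solution depends causally on $\varsigma$ and has $\norm{v(t)}=1$. Moreover, $\norm{v_\perp}\le2M$ and $\norm{\dot v_\perp}\le2aM$, so $R\ge1-4M^2\ge3/4$ and $|\dot R|\le6aM^2$. Therefore
\begin{equation}\label{eq:rate}
\lambda\triangleq\frac{\dot R+aR+\varsigma\,(\beta*v_1)}{2R}\ge\frac{a(1-10M^2-\Delta)}{2R}>0,
\end{equation}
and $\lambda$ is bounded. Let $\varsigma$ switch at random with rate $\lambda(t^-)$. Such a process is obtained by thinning a Poisson process; see \citet{bremaud} for point processes with a given intensity. Let $N$ count the switches and let $(\F_t)$ be its filtration.

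\emph{Its innovations.} Put $W(t)\triangleq v_1(t)-1+\int_0^t(av_1+\beta*v_1)$. Since $dv_1=\varsigma\dot R\,dt-2\varsigma(t^-)R\,dN$, the choice \eqref{eq:rate} gives
\begin{equation*}
dW=-2\varsigma(t^-)R\,(dN-\lambda\,dt).
\end{equation*}
Thus $W$ is a martingale, and its variance grows at the bounded rate $w(t)=4\E[R^2\lambda]$. Solving for $v_1$ by \eqref{eq:inv}, and using $\rho*\phi_1=\phi_\perp$, we get
\begin{equation}\label{eq:MA}
v(t)=\phi(t)+\int_{(0,t]}\phi(t-s)\,dW(s).
\end{equation}

\emph{The error.} For $t\ge T$, \eqref{eq:MA} gives $1=\E\norm{v(t)}^2=\int_0^T\norm{\phi(s)}^2w(t-s)ds$. So the time average of $w$ converges to $\norm{\phi}_2^{-2}$. Also by \eqref{eq:MA},
\begin{equation*}
Z_v(t)-\E[Z_v(t)\,|\,\F_t]=\int_{(0,T]}(H\phi)(s)\,dW(t+s).
\end{equation*}
Hence $d(t)=\int_0^T\norm{(H\phi)(s)}^2w(t+s)ds$, whose time average converges to $\norm{H\phi}_2^2/\norm{\phi}_2^2$. Apply Lem.~\ref{lem:rand}.
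\end{proof}

\subsection{The exact value}
It remains to check the condition of Lem.~\ref{lem:tel} for a top singular function of $H$. The integrator is treated first.

\begin{lem}\label{lem:scalar}
For $m\ge1$, let $H_m$ be the Hankel operator with kernel $(1-t)_+^m$, and let $\mu\triangleq\norm{H_m}$. Then:
\begin{enumerate}
\item[(i)] $(2m+2)^{-1}\le\mu\le[(2m+1)(2m+2)]^{-1/2}$.
\item[(ii)] $H_m\varphi=\mu\varphi$ for a convex nonincreasing $\varphi$ such that $(1-t)_+^{m+1}\le\varphi\le(1-t)_+^m$ and $m\le-\varphi'(0)\le m+\frac12$.
\item[(iii)] $H_m$ has norm at most $\mu/\sqrt{2m+1}$ on the orthogonal complement of $\varphi$.
\item[(iv)] If $m\ge2$, then $\varphi$ is regular (for $T=1$) and $\Delta\le0.99$.
\end{enumerate}
\end{lem}
\begin{proof}
See \ref{app:scalar}.
\end{proof}

Up to a reflection and a factor $m!$, $H_m$ is $(m+1)$-fold integration on $[0,1]$. The asymptotics of its norm are known \citep{little,thorpe}. The essential part for the present purpose is (iv).

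For a general plant, take $T/m$ as the time unit and multiply $k$ by a constant. This scales $J^*$, $\Jl$, $\sigma$, $\gamma_r$ and $\norm{\bar k}$ by a common factor, and turns \eqref{eq:k} into
\begin{equation}\label{eq:norm}
k=\sum_{j\ge0}\kappa_j\tilde A^jB,\quad\kappa_j(t)\triangleq\frac{m!\,m^j}{(m+j)!}\Big(1-\frac tm\Big)_+^{m+j},
\end{equation}
where $\tilde A=AT/m$ and $B=B_\omega/\norm{B_\omega}$.

\begin{lem}\label{lem:pert}
There is an absolute constant $c>0$ such that, if $m\ge2$ and $\norm{\tilde A}<c$, then some regular $\phi$ satisfies $\norm{H\phi}_2=\sigma\norm{\phi}_2$ and $\Delta+16M^2<1$.
\end{lem}
\begin{proof}
See \ref{app:pert}.
\end{proof}

The main result now follows.

\begin{thm}\label{thm:main}
There is a constant $c>0$, independent of the plant and of its dimensions, such that under Asm.~\ref{as:smooth}
\begin{equation*}
\norm{A}T<c\,r\quad\Longrightarrow\quad J^*=\Jl=\sigma.
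\end{equation*}
If Asm.~\ref{as:det} also holds, the observer \eqref{eq:obs} comes arbitrarily close to this value. For fixed $A$, $B_\omega$ and $T$, as $r\to\infty$,
\begin{equation*}
J^*\sim\frac{\gamma_r}{2}\sim\frac{\norm{\bar k}}{2}\sim\frac{\norm{B_\omega}\,T^{r+2}}{2\,(r+2)!}.
\end{equation*}
\end{thm}
\begin{proof}
The hypothesis implies $m\ge2$ and $\norm{\tilde A}<c$. So Lems.~\ref{lem:tel} and~\ref{lem:pert} give $J^*\ge\sigma$, and Lem.~\ref{lem:up} gives the converse and the observer.

In \eqref{eq:norm}, $0\le\kappa_j\le\kappa_0\le e^{-t}$. As $r\to\infty$, $\tilde A\to0$, so $k\to e^{-t}B$ in $L_1$ and $\gamma_r\to1$. The limit kernel has Hankel norm $1/2$ and integral $B$. The factor that restores the original units is $\norm{B_\omega}T^{m+1}/(m\cdot m!)$.
\end{proof}

\begin{rmk}\label{rmk:peak}
Lowering the RMS error raises the peak error. Let $J_\infty\triangleq\limsup_{t\to\infty}\sup_v\norm{Z_v(t)-p(t)}$, with $\eta(0)=0$. Every predictor satisfies $J+J_\infty\ge2\norm{\bar k}$. To see this, let $b$ be a unit vector with $\norm{\bar kb}=\norm{\bar k}$, and compare $v\equiv b$ with a signal that turns quickly to $-b$ after time $t$. Both produce the same $p(t)$.

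This trade-off is asymptotically exact. Take $p(t)=\vartheta\bar kv(t)$ with $0\le\vartheta\le1/2$. Since $\sup_\nu|(1-i\nu)^{-1}-\vartheta|=1-\vartheta$, the limit $k\to e^{-t}B$ gives $J\sim(1-\vartheta)\gamma_r$ and $J_\infty\sim(1+\vartheta)\gamma_r$. In particular, adding \emph{half} of the next Taylor term is asymptotically RMS-optimal.
\end{rmk}

\begin{rmk}
Let $T\le h$ and let $u$ come from any causal feedback. Then $x_u(t)$ is determined by the past, and $\hat x=0$ corresponds to a causal $p$. So no such controller can guarantee an RMS value of the state below $J^*\epsilon_r$.
\end{rmk}

\section{Sharpness of the hypothesis}\label{sec:sharp}
The condition $\norm{A}T<cr$ excludes fast plants and the order $r=0$. Neither exclusion can be dropped.

\begin{prop}\label{prop:fast}
There is an absolute constant $C$ such that, for every $r\ge0$ and $T>0$, some plant with $n=2$, $q=1$ and $\norm{A}T=C(r+1)$ has $J^*\le\Jl\le0.91\sigma$.
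\end{prop}
\begin{proof}
Take $T=m$ and identify $\R^2$ with $\mathbb C$. Let $B_\omega=1$, and let $A$ multiply by $z=\alpha+i\alpha^2$, with $\alpha$ large. By \eqref{eq:k}, on $[0,m]$,
\begin{equation*}
z^me^{-zm}k(t)=e^{-zt}-e^{-zm}\sum_{j<m}\frac{z^j(m-t)^j}{j!}.
\end{equation*}
The $L_1(0,\infty)$ distance from this kernel to $e^{-zt}$ is at most $(|z|e^{1-\alpha})^m+e^{-\alpha m}/\alpha$. This is $o(1/\alpha)$, uniformly in $m\ge1$. After rescaling time by $\alpha$, it suffices to treat $k(t)=e^{-(1+i\alpha)t}$ as $\alpha\to\infty$.

The test function $e^{-t}\cos\alpha t$ gives $\sigma\ge1/\sqrt8-o(1)$. Next, let $\tilde v(t)$ be the mean of $e^{-i\alpha s}v(s)$ over $[t-2\pi/\alpha,t]$. As $v$ is real, $|\tilde v|\le2/\pi$. Uniformly in $v$,
\begin{equation*}
e^{-i\alpha t}Z_v(t)=\int_0^\infty e^{-s}\tilde v(t+s)\,ds+o(1).
\end{equation*}
Since $|(1-i\nu)^{-1}-\frac12|=\frac12$ for real $\nu$, the predictor $p(t)=\frac12e^{i\alpha t}\tilde v(t)$ has $J\le1/\pi+o(1)$. Finally, $\sqrt8/\pi<0.91$.
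\end{proof}

Now let $A=0$, $B_\omega=1$, $r=0$ and $T=1$, so that $k(s)=(1-s)_+$. Let $\mathcal V$ be the unit ball of $L_\infty(\R)$ with the weak$^*$ topology. It is compact and metrizable, and time shifts act continuously on it. Let $\mathcal I$ be the compact convex set of shift-invariant probability laws on $\mathcal V$, and let $\F_t$ be generated by $v|_{(-\infty,t]}$.

\begin{lem}\label{lem:none}
In this case $\sigma=z_0^{-2}$, where $z_0=1.8751\ldots$ is the first positive root of $\cos z\cosh z=-1$. Every $P\in\mathcal I$ satisfies $\E_P\operatorname{Var}(Z_v(0)\,|\,\F_0)<\sigma^2$.
\end{lem}
\begin{proof}
See \ref{app:none}. It is shown there that equality would force the switching rate \eqref{eq:rate}, and that this rate turns negative after two suitably spaced switches.
\end{proof}

\begin{thm}\label{thm:dich}
For the scalar plant $\dot x=u(t-h)+\omega$ under Asm.~\ref{as:smooth}, and any $T>0$:
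\begin{enumerate}
\item[(i)] if $r\ge1$, then $J^*=\Jl=\sigma$;
\item[(ii)] if $r=0$, then $J^*<\Jl=\sigma=T^2/z_0^2$.
\end{enumerate}
In (ii), a cost below $\Jl$ is achieved with $p$ a polynomial in the outputs of finitely many stable rational filters driven by $v$.
\end{thm}
\begin{proof}
Part (i) is contained in Thm.~\ref{thm:main}. For (ii), rescale to $T=1$ and take $\varphi$ from Lem.~\ref{lem:scalar} with $m=1$.

\emph{Linear predictors.} The function
\begin{equation*}
\varrho(t)\triangleq\norm{\varphi}_2^{-2}\int_0^\infty\varphi(s)\varphi(s+|t|)\,ds
\end{equation*}
is continuous and convex on $[0,\infty)$, equals $1$ at $0$, and vanishes beyond $1$. As in \citet{polya}, $\varrho(t)=\E(1-|t|/\Lambda)_+$ for a random $\Lambda\in(0,1]$.

Draw $\Lambda$, then a uniformly shifted grid of spacing $\Lambda$, and let $v$ take independent fair signs on its cells. This process is centred and has covariance $\varrho$. So has the Gaussian moving average with kernel $\varphi/\norm{\varphi}_2$, for which every prediction of $Z_v(t)$ from the past has mean-square error at least $\sigma^2$. Errors of affine predictions depend only on the mean and the covariance. Thus Lems.~\ref{lem:up} and~\ref{lem:rand} give $\Jl=\sigma$.

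\emph{Nonlinear predictors.} Let $\mathcal P$ be the space of polynomials in the variables
\begin{equation*}
\xi_j(v)\triangleq\int_0^\infty s^je^{-s}v(-s)\,ds,\qquad j\ge0.
\end{equation*}
These are continuous on $\mathcal V$. They generate $\F_0$, because the functions $s^je^{-s}$ span a dense subspace of $L_1(0,\infty)$. Hence $\mathcal P$ is dense in $L_2(\F_0,P)$ for every $P$.

The quantity $\E_P(Z_v(0)-\pi)^2$ is convex in $\pi\in\mathcal P$, and it is affine and continuous in $P$ on the compact set $\mathcal I$. By the minimax theorem of \citet{fan} and Lem.~\ref{lem:none},
\begin{multline*}
\inf_{\pi\in\mathcal P}\max_{P\in\mathcal I}\E_P(Z_v(0)-\pi)^2\\
=\max_{P\in\mathcal I}\E_P\operatorname{Var}(Z_v(0)\,|\,\F_0)<\sigma^2.
\end{multline*}
The last maximum is attained by upper semicontinuity. Choose $\pi$ whose maximum on the left is below $\sigma^2$. Extend $v$ by zero to negative times and put $p(t)=\pi(v(t+\cdot))$. For each $v$, every limit point of the empirical laws $\tau^{-1}\int_0^\tau\delta_{v(t+\cdot)}dt$ lies in $\mathcal I$. Therefore $J^2\le\max_P\E_P(Z_v(0)-\pi)^2<\sigma^2$.
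\end{proof}

\section{Comparisons}\label{sec:comp}
Table~\ref{tab} lists the costs for the integrator with $r=0$. The error of \citet{lechappe} is then $\int_t^{t+T}[\omega(s)-\omega(s-T)]ds$, and a ramp is the worst disturbance in the first two rows. The last two rows follow from Thm.~\ref{thm:dich} and Rmk.~\ref{rmk:clip}.

\begin{table}[t]
\centering
\small
\begin{tabular}{|l|c|}
\hline
Predictor & $J/T^2$\\
\hline
L\'echapp\'e et al. & $1$\\
Castillo and Garc\'ia (exact observations) & $0.5$\\
Infimum over linear predictors & $z_0^{-2}\approx0.2844$\\
Infimum over all predictors & in $(0.226,\,z_0^{-2})$\\
\hline
\end{tabular}
\caption{Guaranteed RMS error for the integrator with $|\dot\omega|\le1$.}
\label{tab}
\end{table}

For the integrator with $r\ge1$, the predictor $p=0$ has cost exactly $\gamma_r$. By Thm.~\ref{thm:dich} and Lem.~\ref{lem:scalar}(i), the best possible ratio is
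\begin{equation*}
\frac{J^*}{\gamma_r}=(r+2)\norm{H_{r+1}}\in\Big[\frac12,\ \frac12\sqrt{\frac{2r+4}{2r+3}}\,\Big].
\end{equation*}

\subsection{Numerical example}
Lem.~\ref{lem:tel} can be applied to a given plant without knowing $c$. Take the benchmark of \citet{castillo},
\begin{equation*}
A=\begin{bmatrix}0&1\\-9&3\end{bmatrix},\qquad B_\omega=\begin{bmatrix}0\\1\end{bmatrix},\qquad r=3,
\end{equation*}
with $y=x$ and $T=0.5$. Let $\phi(t)=(1-t/T)_+^5$. In units where $T=1$, it has $a=5$, $\psi=-5t(1-t)^4$ and $\chi=-5(1-t)^3(1-5t^2)$. Hence $\Delta\le\frac16+\frac13<1$. Lem.~\ref{lem:tel} and Cauchy--Schwarz give $J^*\ge\norm{\int_0^T(\phi*\phi)\,k}/\norm{\phi}_2^2$. Evaluating this and the integral in \eqref{eq:HS} from the series \eqref{eq:k} yields
\begin{equation*}
1.69\cdot10^{-4}\le J^*\le\sigma\le1.71\cdot10^{-4}.
\end{equation*}
The predictor $p=0$ has $J\ge\norm{\bar k}>3.2\cdot10^{-4}$. So \eqref{eq:obs} can improve on it by more than $46\%$, and no causal scheme improves on $\sigma$ by more than $1.2\%$.

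\section{Conclusions}\label{sec:concl}
At high orders, asymptotically one half of the remainder of an observer-based predictor can be removed in worst-case RMS value, and no causal predictor removes more. When $\norm{A}T<cr$, the limit is exactly a Hankel norm, so nonlinearity and adaptation bring no worst-case benefit. For the integrator with a rate-bounded disturbance they do bring one.

The constant $c$ has not been evaluated. Thm.~\ref{thm:dich}(ii) does not give the size of the gap, and its predictor uses the value of $\epsilon_0$. The upper bounds assume noise-free measurements and may need a large filter bandwidth. The lower bounds use the fact that Asm.~\ref{as:smooth} restricts only $\omega^{(r+1)}$; further information on $\omega$ may allow smaller errors.

\appendix
\section{Proof of Lemma~\ref{lem:scalar}}\label{app:scalar}
\emph{Parts (i)--(iii).} $H_m$ is compact and symmetric, with a nonnegative kernel. So $\mu$ is an eigenvalue with an eigenfunction $\varphi\ge0$, which we normalize by $\varphi(0)=1$. Put $f(\ell)\triangleq\varphi(1-\ell)$ on $[0,1]$. The eigenvalue equation reads
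\begin{equation}\label{eq:mix}
\varphi(t)=\E(1-t/\ell)_+^m,
\end{equation}
where $\ell$ has probability density $\ell^mf(\ell)/\mu$ on $[0,1]$. Thus $\varphi$ is convex and nonincreasing. The same equation gives
\begin{align*}
\mu f(\ell)/\ell^m&=\int_0^1(1-s/\ell)_+^m\varphi(s)\,ds,\\
\mu f(\ell)/\ell^{m+1}&=\int_0^1(1-s)^m\varphi(\ell s)\,ds.
\end{align*}
The first expression is nondecreasing in $\ell$ and the second is nonincreasing. As $f(1)=1$, we get $\ell^{m+1}\le f\le\ell^m$. It also follows that the law of $\ell$ lies stochastically between those with densities proportional to $\ell^{2m}$ and $\ell^{2m+1}$. For $a=-\varphi'(0)=m\E\ell^{-1}$, this yields
\begin{equation}\label{eq:mom}
\frac{m(2m+2)}{2m+1}\le a\le m+\frac12,\quad\E\ell^{-m}\le\frac{2m+1}{m+1}.
\end{equation}
Moreover, $\mu=\int_0^1\ell^mf\ge1/(2m+2)$. The squared Hilbert--Schmidt norm of $H_m$ is $1/[(2m+1)(2m+2)]$. So the squares of the other eigenvalues sum to at most $\mu^2/(2m+1)$. This proves (i)--(iii).

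\emph{Part (iv).} Let $m\ge2$. Regularity follows from \eqref{eq:mix} and \eqref{eq:mom}. Marginals of log-concave functions are log-concave \citep{prekopa}, so $H_m$ preserves log-concavity. By (iii), the iterates $\mu^{-j}H_m^j(1-t)_+^m$ converge to a positive multiple of $\varphi$ in $L_2$, and then also uniformly. Therefore $\varphi$ is log-concave, which gives $\psi\le0$.

By Jensen's inequality, $a\int\varphi=\frac m{m+1}\E\ell^{-1}\,\E\ell\ge\frac m{m+1}$. Thus
\begin{equation*}
\norm{\psi}_1=1-a\int_0^\infty\varphi\le\frac1{m+1}.
\end{equation*}
Since $\int\chi=-a\norm{\psi}_1$, we have $\norm{\chi}_1=a\norm{\psi}_1+2\int\chi_+$.

With $\zeta=a(\ell-t)$, differentiation of \eqref{eq:mix} gives
\begin{equation*}
\chi(t)=a^{2-m}\,\E\Big[\ell^{-m}\zeta^{m-2}\big((m-\zeta)^2-m\big)\mathbf 1_{\zeta>0}\Big].
\end{equation*}
Here $\zeta\le a<m+\sqrt m$, so the integrand is positive only for $\zeta<m-\sqrt m$. Hence $\int\chi_+\le a^{1-m}I_m\E\ell^{-m}$, where
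\begin{align*}
I_m&\triangleq\int_0^{m-\sqrt m}\zeta^{m-2}\big((m-\zeta)^2-m\big)d\zeta\\
&=\frac{2\sqrt m}{m+1}(m-\sqrt m)^{m-1}.
\end{align*}
Together with \eqref{eq:mom}, these estimates give
\begin{equation*}
\Delta\le\frac2{m+1}+\frac{2(2m+1)}{m+1}\cdot\frac{I_m}{a^m}.
\end{equation*}
For $m=2$, $a\ge12/5$ and $I_2=4(\sqrt2-1)/3$, so $\Delta<0.987$. For $m\ge3$, $a\ge m$ gives
\begin{equation*}
\Delta\le\frac12+\frac{8\,e^{-(m-1)/\sqrt m}}{(m+1)\sqrt m}\le\frac12+\frac2{\sqrt3}e^{-2/\sqrt3}<0.87.
\end{equation*}

\section{Proof of Lemma~\ref{lem:pert}}\label{app:pert}
Work with \eqref{eq:norm} and let $\theta=\norm{\tilde A}$ be small. All implied constants are absolute. For functions with a Lipschitz derivative, put
\begin{equation*}
\norm{f}_X\triangleq\max_{0\le i\le2}\ \operatorname*{ess\,sup}_{t\ge0}\ e^{t/3}\norm{f^{(i)}(t)}.
\end{equation*}
This norm dominates, up to a constant, the $L_1$ and $L_2$ norms of $f$, $f'$ and $f''$. By Cauchy--Schwarz, a Hankel operator with kernel $f$ maps $L_2$ to $X$ with norm $O(\norm{f}_X)$.

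On $[0,m)$, use the formula in \eqref{eq:norm} also for $j=-1,-2$. Then $\kappa_j'=-\kappa_{j-1}$. Furthermore, $0\le\kappa_j\le e^{-t/3}$ for all $j\ge-2$. This follows from $1-t/m\le e^{-t/m}$, except when $m=2$ and $j=-2$, where $\kappa_j=1/2<e^{-2/3}$. Hence $\norm{\kappa_j}_X\le1$ for $j\ge0$, and $\norm{k-\kappa_0B}_X\le\theta/(1-\theta)$.

Let $H_0$ be the Hankel operator of $\kappa_0$, acting componentwise. Then
\begin{equation}\label{eq:pert}
H^*H=H_0^2B^\top B+O(\theta)\quad\text{as maps }L_2\to X.
\end{equation}
By Lem.~\ref{lem:scalar}, $H_0$ has norm $\mu_0=m\mu\in[\frac13,\frac12]$, with eigenfunction $\varphi_0(t)=\varphi(t/m)$. Also $\norm{\varphi_0}_2^2\in[\frac27,\frac12]$ and $-\varphi_0'(0)\in[1,\frac54]$. The eigenvalue equation gives $\norm{\varphi_0}_X=O(1)$, and $\sigma=\mu_0+O(\theta)$.

Let $H^*H\phi=\sigma^2\phi$ with $\norm{\phi}_2=1$. Then $\phi\in X$, and it vanishes beyond the horizon. Write $\phi=\varphi_0b+\zeta$, where $b\in\R^q$ and each component of $\zeta$ is orthogonal to $\varphi_0$. The operator $H_0^2B^\top B$ preserves this splitting. By Lem.~\ref{lem:scalar}(iii), its norm on the second part is at most $\mu_0^2/5$. Projecting the eigenvalue equation on that part gives
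\begin{equation*}
(\sigma^2-\mu_0^2/5)\norm{\zeta}_2=O(\theta),
\end{equation*}
so $\norm{\zeta}_2=O(\theta)$. Using \eqref{eq:pert} again,
\begin{equation*}
\norm{\phi-\varphi_0b'}_X=O(\theta),\qquad b'\triangleq(\mu_0/\sigma)^2B^\top Bb.
\end{equation*}
In particular, $\norm{b'}\,\norm{\varphi_0}_2=1+O(\theta)$ and $\phi(0)=b'+O(\theta)$.

Divide $\phi$ by $\norm{\phi(0)}$ and take $\phi(0)$ as the first coordinate direction. Then $\phi$ is regular, and both $\phi_1-\varphi_0$ and $\phi_\perp$ are $O(\theta)$ in $X$. By \eqref{eq:Delta} and Lem.~\ref{lem:scalar}(iv), $\Delta\le0.99+O(\theta)$ and $M=O(\theta)$. The claim follows for $\theta$ below an absolute constant.

\section{Proof of Lemma~\ref{lem:none}}\label{app:none}
\emph{The eigenfunction.} Here $H=H_1$. On $[0,1]$, $\sigma\varphi''(t)=\varphi(1-t)$ and $\varphi(1)=\varphi'(1)=0$. So $\varphi''(0)=\varphi'''(0)=0$ and $\varphi''''=z^4\varphi$, with $z=\sigma^{-1/2}$. Hence
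\begin{equation}\label{eq:beam}
\varphi(t)=\frac{\cosh zt+\cos zt}{2}-\frac{a(\sinh zt+\sin zt)}{2z}.
\end{equation}
The conditions at $t=1$ give $\cos z\cosh z=-1$, and Lem.~\ref{lem:scalar}(i) selects $z=z_0$. They also give $a=1.3765\ldots$. Differentiating the eigenvalue equation at $0$ gives $\int\varphi=\sigma a$.

Since $-\varphi'$ is a probability density, $s\hat\varphi(s)=1+\widehat{\varphi'}(s)$ is nonzero for $\operatorname{Re}s\ge0$, $s\ne0$. Also $\hat\varphi(0)>0$. Thus $1+\hat\psi=(s+a)\hat\varphi$ has no zeros in $\operatorname{Re}s\ge0$. By the Paley--Wiener theorem on Volterra resolvents \citep[Ch.~2]{gls}, $(1+\hat\psi)^{-1}-1$ is the transform of an $L_1$ function. So \eqref{eq:inv} holds with $\beta\in L_1$.

Put $g(t)\triangleq a+\int_0^t\beta$. Then $\hat g=1/(s\hat\varphi)-1$ and
\begin{equation*}
g(\infty)=1/\hat\varphi(0)=z_0^2/a\approx2.5543.
\end{equation*}
As $g$ solves the Volterra equation $g=-\varphi'-\varphi'*g$, its values on $[0,1]$ depend only on the expression \eqref{eq:beam}. The transform of that expression is $(s^3-as^2)/(s^4-z_0^4)$. Therefore, on $[0,1]$,
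\begin{equation*}
g(t)=ae^{at}-\frac{z_0^4}{a^3}\Big(e^{at}-1-at-\frac{a^2t^2}{2}\Big).
\end{equation*}
At $t_1\triangleq1/a$, this gives $g(t_1)\approx2.7071$. Hence
\begin{equation}\label{eq:three}
\begin{gathered}
g(\infty)>2.5,\qquad2g(t_1)-g(\infty)>2.5,\\
2a+g(\infty)-2g(t_1)<-0.1.
\end{gathered}
\end{equation}

\emph{Equality forces a martingale.} Fix $P\in\mathcal I$ and use the version $v(t)=\limsup_{j\to\infty}j\int_{t-1/j}^tv$. It is adapted and stationary. It is also mean-square continuous, because the shifts are strongly continuous on $L_2(P)$.

Write $\check f(t)=f(-t)$, and let $\mathcal W\triangleq\delta_0'+a\delta_0+\beta$ be the convolution inverse of $\varphi$. The eigenvalue equation says that $\check k*\varphi=\sigma\check\varphi+f_+$, where $f_+$ has bounded variation and is supported in $[0,1]$. Convolving with $\mathcal W$ gives
\begin{equation*}
\check k=\sigma U+Q,\qquad U\triangleq\check\varphi*\mathcal W,\qquad Q\triangleq f_+*\mathcal W.
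\end{equation*}
Both $U$ and $Q$ are finite measures, $Q$ is causal, and $|\hat U(i\nu)|=1$. Since $Z_v=\check k*v$,
\begin{multline*}
\E\operatorname{Var}(Z_v(0)\,|\,\F_0)\\
=\sigma^2\Big(\E v(0)^2-\E\big(\E[(U*v)(0)\,|\,\F_0]\big)^2\Big).
\end{multline*}
Suppose that this is at least $\sigma^2$. Then, for each $t$, almost surely $|v(t)|=1$ and $\E[(U*v)(t)\,|\,\F_t]=0$.

Let $W(t)\triangleq v(t)+\int_0^t(av+\beta*v)$, where the convolution now runs over the whole past. For $t_0\ge0$ and $f\in C_c^\infty(t_0,\infty)$, the function $\mathcal W*f$ is integrable and supported in $(t_0,\infty)$. Moreover,
\begin{equation*}
\int(\mathcal W*f)(U*v)=\int(\check{\mathcal W}*f)\,v=-\int f'W.
\end{equation*}
So $\E[\int f'W\,|\,\F_{t_0}]=0$ for all such $f$. By mean-square continuity, $W$ is a martingale.

For the usual augmentation of $(\F_t)$, $W$ has a right-continuous version with left limits. Then so has $v$, with values $\pm1$. The number $N$ of its switches satisfies $dN=-\frac12v(t^-)dv$, that is,
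\begin{equation*}
dN-\lambda\,dt=-\tfrac12v(t^-)\,dW,\qquad2\lambda\triangleq a+v\,(\beta*v).
\end{equation*}
Thus $\int\lambda$ is the compensator of a counting process, and it is nondecreasing. As $\lambda$ is right-continuous, almost surely $\lambda(t)\ge0$ for all $t\ge0$.

\emph{The rate becomes negative.} Consider the event that the first switch after time $0$ occurs in $(S,S+\delta]$ and the second in $(S+t_1,S+t_1+\delta]$. Since $\beta\in L_1$, the following values of $2\lambda$ hold along this sequence, with errors that vanish uniformly as $S\to\infty$ and $\delta\to0$:
\begin{itemize}
\item in the first window, until the first switch: $g(\infty)$;
\item in the second window, until the second switch: $a+\int_0^{t_1}\beta-\int_{t_1}^\infty\beta=2g(t_1)-g(\infty)$;
\item just after the second switch: $a-\int_0^{t_1}\beta+\int_{t_1}^\infty\beta=2a+g(\infty)-2g(t_1)$.
\end{itemize}
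Fix $S$ and $\delta<t_1$ so that the errors are below $0.1$. The rate is bounded, so each required interval without switches has positive conditional probability. By \eqref{eq:three}, $\lambda\ge1$ in each window until the awaited switch, which therefore occurs with conditional probability at least $1-e^{-\delta}$.

The event thus has positive probability. On it, \eqref{eq:three} gives $\lambda<0$ just after the second switch. This contradiction proves the lemma.

\end{document}
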